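# Functional linear models with an unknown clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear models with functional response in which curves and derivatives are measured separately, while the time axis is distorted by an unknown clock. Neither sample identifies the functional coefficient. The two together identify it exactly when its stationary points form a null set. The main result gives the order of the minimax risk for every Hölder smoothness $s>1$ of the coefficient and every exponent $k>0$ describing how long it moves slowly. The clock is only assumed to be bi-Lipschitz. A coefficient with Lipschitz derivative that never stops is estimated at rate $n^{-1}$, as if the clock were known. Stationary points lower the exponent, first by jumps at integer values of $k$ and then continuously. One least squares estimator attains all the rates without knowledge of $k$.

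## 1. Introduction

Functional data vary both in the values taken by the curves and in the instants at which these values are reached. Removing the second kind of variation is the purpose of registration; see Ramsay and Silverman (2005) and Marron et al. (2015). Its basic difficulty is identifiability, since every curve is a warped version of many others. The usual remedies impose structure on the sample, such as a template or a low-dimensional model (Kneip and Ramsay, 2008). Chakraborty and Panaretos (2021) obtain identifiability under amplitude variation of rank one, and show by counterexamples how it fails at higher rank.

Aletti, May and Tommasi (2016) study a functional linear model in which curves and derivatives are obtained separately. They merge each couple into a Riesz representative in $H^1$, with the aim of reducing variance. Derivative data are also used to improve precision by Hall and Yatchew (2007), Dai and Chien (2017) and Dette, Pepelyshev and Zhigljavsky (2016). In all these works the time axis is known.

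We ask whether the second sample can *replace* knowledge of the time axis, and at what cost. Take the example, given by Aletti et al., of a car followed by a GPS and a radar, and suppose that the common time stamps are unreliable. The radar still reports the true velocity. Similarly, concentrations and reaction rates may be recorded in specimens that are ordered but not dated. A latent time is inferred from data of this kind in single-cell biology, under a parametric kinetic model (Bergen et al., 2020).

The heuristic is the classical phase-plane relation: elapsed time is the integral of $dx/\dot x$. This relation differentiates one noisy signal and divides by another, and it is singular at every turning point. To our knowledge, the accuracy with which it can be used has not been determined. We find this accuracy, up to constants, under second-moment assumptions on the errors like those of Aletti et al.

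The link between minimax risk and a modulus of continuity is standard (Donoho and Liu, 1991), and our condition on slow motion has the form of the margin condition of Mammen and Tsybakov (1999). The new part is the computation of the modulus. Its main step carries the time scale across a stationary point by polynomial continuation of the coefficient, so that no smoothness of the clock is needed.

Section 2 describes the model and settles identifiability. Section 3 introduces the estimator, Section 4 states the main results, and Section 5 gives examples. Section 6 is a summary. The proofs of the theorems are in the Appendix.

## 2. Model description and identifiability

Let $\tau=[-1,1]$ and $\mathbf L^2=L^2(\tau)\times L^2(\tau)$.

**Definition 1.** A *clock* is an increasing map $h:\tau\to\mathbb R$ with $h(0)=0$, which is Lipschitz and has a Lipschitz inverse.

Thus $h(t)$ is the true time of the record labelled $t$. For units $i=1,\dots,n$ and repetitions $j=1,\dots,r$ we observe

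$$
\begin{cases}
y^{(f)}_{ij}(t)=\mathbf f(\mathbf x_i)^T\beta(h(t))+\alpha_i^{(f)}(t)+\varepsilon^{(f)}_{ij}(t),\\[2pt]
y^{(d)}_{ij}(t)=\mathbf f(\mathbf x_i)^T\beta'(h(t))+\alpha_i^{(d)}(t)+\varepsilon^{(d)}_{ij}(t).
\end{cases}\tag{1}
$$

The regressors $\mathbf f(\mathbf x_i)\in\mathbb R^p$ are known. The coefficient $\beta$, with values in $\mathbb R^p$, and the clock $h$ are unknown. The model of Aletti et al. is the case $h(t)=t$. Fix $L>1$ and assume that:

1. the averaged errors $\mathbf e_i=r^{-1}\sum_j(\alpha_i^{(f)}+\varepsilon_{ij}^{(f)},\ \alpha_i^{(d)}+\varepsilon_{ij}^{(d)})$ are independent, identically distributed and centred in $\mathbf L^2$, with $E\|\mathbf e_i\|^2\le1$;
2. the design matrix $F=[\mathbf f(\mathbf x_1),\dots,\mathbf f(\mathbf x_n)]^T$ is such that the eigenvalues of $F^TF/n$ lie in $[1/L,L]$.

The error law is otherwise unknown, and its two components may be correlated. The mean of the data depends on $\theta=(\beta,h)$ through

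$$\mathbf m_\theta=(\beta\circ h,\ \beta'\circ h)\in(\mathbf L^2)^p .$$

Either component of $\mathbf m_\theta$ alone is compatible with every clock, after a suitable change of $\beta$. The situation is different for the couple.

**Theorem 1.** *Among all clocks $h$ and all $\beta\in H^1(h(\tau))^p$, a parameter $\theta=(\beta,h)$ is determined by $\mathbf m_\theta$ if and only if $\{u\in h(\tau):\beta'(u)=0\}$ has Lebesgue measure zero. In that case*

$$h(t)=\int_0^t\frac{(\beta\circ h)'\cdot(\beta'\circ h)}{|\beta'\circ h|^2}.\tag{2}$$

**Remark 1.** Separate measurement is essential. A derivative obtained by differentiating the curves has mean $(\beta\circ h)'$ and adds nothing about $h$.

## 3. Practical considerations

Formula (2) cannot be applied to data in $L^2$, so we use least squares. For $b>0$, let $q$ be the largest integer smaller than $b$. We write $\|g\|_b$ for the maximum of the uniform norms on $\mathbb R$ of $g,\dots,g^{(q)}$ and of the $(b-q)$-Hölder constant of $g^{(q)}$. For $s>1$ put

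$$\Theta_s=\{(\beta,h):\ \|\beta\|_s\le L,\ \ 1/L\le h'\le L\ \text{a.e.}\}.$$

Let $\mathbf z=(F^TF)^{-1}F^T(\bar{\mathbf y}^{(f)},\bar{\mathbf y}^{(d)})$, where bars denote averages over repetitions. Let $\|\cdot\|_F$ be the norm of $(\mathbf L^2)^p$ weighted by $F^TF$. The residual sum of squares in (1) is $r\|\mathbf z-\mathbf m_\theta\|_F^2$ plus a term free of $\theta$. Hence the least squares estimator is

$$\hat\theta=(\hat\beta,\hat h)\in\arg\min_{\theta\in\Theta_s}\|\mathbf z-\mathbf m_\theta\|_F .\tag{3}$$

A measurable minimizer exists, because $\Theta_s$ is compact for locally uniform convergence of $(\beta,\beta',h)$. For a fixed clock and without the Hölder constraint, the minimizer in $\beta$ is the Riesz representative of the re-timed couple $\mathbf z\circ h^{-1}$, for the $H^1$ inner product with weight $(h^{-1})'$.

At the true parameter, $E\|\mathbf z-\mathbf m_\theta\|_F^2\le p$ and $\|\mathbf m_{\hat\theta}-\mathbf m_\theta\|_F\le2\|\mathbf z-\mathbf m_\theta\|_F$. Therefore

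$$E\|\mathbf m_{\hat\theta}-\mathbf m_\theta\|^2\le 4pL/n.\tag{4}$$

The model also covers clocks that vary between units. Suppose that the repetitions of unit $i$ measure $X_i\circ h_i$ and $X_i'\circ h_i$, where $X_i=\mathbf f(\mathbf x_i)^T\beta+\alpha_i$, with errors independent of $(X_i,h_i)$. Conditionally on $(X_i,h_i)$, this is model (1) with $p=1$ and with $r$ in place of $n$. The results below then apply to each unit separately, without a template or a rank assumption.

## 4. Minimax estimation with an unknown clock

Theorem 1 suggests that the difficulty depends on how long $\beta$ moves slowly.

**Definition 2.** For $k>0$, let $\Theta_{s,k}$ be the set of $(\beta,h)\in\Theta_s$ such that

$$\big|\{u\in h(\tau):|\beta'(u)|\le\eta\}\big|\le L\,\eta^{1/k}\qquad\text{for all }\eta>0.\tag{5}$$

Ordinary maxima and minima of a scalar coefficient correspond to $k=1$. A zero of $\beta'$ of order $j$ corresponds to $k=j$.

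**Definition 3.** The losses of a function $\tilde\beta$ on $\mathbb R$ at $\theta=(\beta,h)$ are

$$d_0(\tilde\beta,\theta)=\inf_{|a|\le1/20}\|\tilde\beta(\cdot+a)-\beta\|_{L^2(h(\tau))},\qquad d_1(\tilde\beta,\theta)=\inf_{|a|\le1/20}\|\tilde\beta(\cdot+a)-\beta\|_{H^1(h(\tau))}.$$

A translation is allowed because the origin of time is a convention. It is capped so that an estimator cannot list several candidates on different parts of the line.

Define

$$
\gamma_0=\begin{cases}
1,& k<\min(1,s-1),\\[4pt]
\dfrac{s-\lfloor k\rfloor}{s+1/2},&1\le k<s-1,\\[8pt]
\dfrac{2(s-1)}{2ks+s-1},&k\ge s-1,
\end{cases}
\qquad\qquad \gamma=\min(\gamma_0,\ s-1).\tag{6}
$$

We call $(s,k)$ *critical* if $k\ge s-1$ and $2ks=3-s$; this requires $s\le3/2$. Put $\omega(\delta)=\delta^\gamma$, except in the critical case, where

$$\omega(\delta)=\delta^{s-1}\big(\log(1/\delta)\big)^{(3-s)/2}.$$

From now on $c,C$ are positive constants depending only on $s,k,L,p$, and $\asymp$ means equality up to such constants.

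**Theorem 2.** *Let $s>1$ and $k>0$.*

*a) If $\theta_1\in\Theta_{s,k}$, $\theta_2\in\Theta_s$ and $\|\mathbf m_{\theta_1}-\mathbf m_{\theta_2}\|\le\delta\le1/2$, then $d_0(\beta_2,\theta_1)\le C\omega(\delta)$. When $s\ge2$, also $d_1(\beta_2,\theta_1)\le C\omega(\delta)$.*

*b) If $L\ge L_0(s,k)$ and $\delta$ is small, there are $\theta_1,\theta_2\in\Theta_{s,k}$ with $\|\mathbf m_{\theta_1}-\mathbf m_{\theta_2}\|\le C\delta$ such that every $\tilde\beta$ satisfies $d_0(\tilde\beta,\theta_1)+d_0(\tilde\beta,\theta_2)\ge c\,\omega(\delta)$.*

**Theorem 3.** *Let $s>1$, $k>0$ and $L\ge L_0(s,k)$. For all large $n$,*

$$\inf_{\tilde\beta}\ \sup\ E\,d_0(\tilde\beta,\theta)^2\ \asymp\ \omega(n^{-1/2})^2,$$

*where the infimum is over all estimators, and the supremum is over $\theta\in\Theta_{s,k}$ and all error laws satisfying assumption 1. When $s\ge2$ the same holds for $d_1$. The estimator (3), which does not depend on $k$, attains these rates.*

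**Remark 2.** Outside the critical case the risk is of order $n^{-\gamma}$. The four expressions for $\gamma$ have different causes.

- If $s\ge2$ and $k<1$, the coefficient never stops, and the unknown clock costs only a constant.
- If $1\le k<s-1$, smoothness allows only zeros of integer order, which explains the jumps. The exponent is that of estimating a derivative of order $\lfloor k\rfloor$ at one point. It governs a global loss because an error in the duration of one turn displaces everything after it.
- If $k\ge s-1$ and $\gamma=\gamma_0$, the least favourable velocity oscillates during a slow stretch, and the duration of that stretch is lost up to a constant factor.
- If $s<2$, roughness of the velocity limits the exponent to $s-1$, even without stationary points.

**Remark 3.** The set $\{\theta\in\Theta_s:\|\mathbf z-\mathbf m_\theta\|_F^2\le p/\alpha\}$ has coverage at least $1-\alpha$ on all of $\Theta_s$, by Markov's inequality. Theorem 2 a) requires (5) of only one parameter. Hence, when the set covers, all its elements have loss $O(\omega(n^{-1/2}))$, for the unknown $k$ of the true coefficient.

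**Remark 4.** The exponents do not come from varying the error law with $n$. The proof shows that a single known Gaussian law forces a risk of order at least $\omega(n^{-1/2}/\log n)^2$. Also, when $1\le k<s-1$, the clocks in the lower bound are bounded in the Hölder norm of order $s-\lfloor k\rfloor$ on $\tau$. Knowing that much smoothness of $h$ does not improve the rate.

## 5. Examples

For two values of $s$, Theorem 3 gives the following risks.

| $s$ | $k$ | order of the minimax risk |
|---|---|---|
| $4$ | $k<1$ | $n^{-1}$ |
| $4$ | $1\le k<2$ | $n^{-2/3}$ |
| $4$ | $2\le k<3$ | $n^{-4/9}$ |
| $4$ | $k\ge3$ | $n^{-6/(8k+3)}$ |
| $3/2$ | $k<1/2$ | $n^{-1/2}$ |
| $3/2$ | $k=1/2$ | $n^{-1/2}(\log n)^{3/2}$ |
| $3/2$ | $k>1/2$ | $n^{-2/(6k+1)}$ |

Additional regressors can improve the rate, since a stationary point requires all components of $\beta$ to stop together. The coefficient simulated by Aletti et al. illustrates this. It can be written as

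$$\beta=(\operatorname{Im}S,\ \operatorname{Re}S-\operatorname{Im}S,\ \operatorname{Re}S+\operatorname{Im}S),\qquad S(u)=e^{\mathrm i\pi u}+e^{2\mathrm i\pi u}+e^{4\mathrm i\pi u}.$$

Each component has turning points. However, $|S'|\ge\pi(4-2-1)$, so $|\beta'|^2\ge2\pi^2$. With $s\ge2$ and $L$ large enough, (3) estimates this coefficient in $H^1$ at rate $n^{-1}$ under an unknown clock.

## 6. Summary

A separately measured derivative identifies the time axis of a functional linear model, provided that the stationary points of the coefficient form a null set. The cost is determined by the smoothness of the coefficient and by the time it spends at low speed, through the exponent (6). Least squares attains this cost and adapts to $k$. We have not treated the computation of the nonconvex problem (3), adaptation to $s$, the $H^1$ risk for $s<2$, or the gain from clocks smoother than those in Remark 4.

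## Appendix A. Proofs

Given $\theta_1=(\beta_1,h_1)$ and $\theta_2=(\beta_2,h_2)$, define on $I=h_1(\tau)$

$$\phi=h_2\circ h_1^{-1},\quad \psi(u)=\phi(u)-u,\quad v=\beta_1',\quad A=\beta_2\circ\phi-\beta_1,\quad B=\beta_2'\circ\phi-v.$$

Since $A'=(v+B)\phi'-v$, we have almost everywhere

$$v\,\psi'=A'-B\phi'.\tag{7}$$

**Proof of Theorem 1.** If $\mathbf m_{\theta_1}=\mathbf m_{\theta_2}$, then $A=B=0$ and $v\psi'=0$. When $v\ne0$ a.e., this gives $\psi=0$, because $\psi$ is Lipschitz and $\psi(0)=0$. Hence $h_1=h_2$ and $\beta_1=\beta_2$. Formula (2) follows from the chain rule.

Conversely, suppose that $\{v=0\}$ has positive measure. Take $\phi(u)=u+\int_0^u\mathbf 1_{\{v=0\}}$, $h_2=\phi\circ h_1$ and $\beta_2=\beta_1\circ\phi^{-1}$. Then $\beta_2'\circ\phi=v/\phi'=v$ a.e. The means coincide, although $h_2\ne h_1$. ∎

### A.1. Proof of Theorem 2 a)

The losses are bounded on $\Theta_s$, so we may assume that $\delta$ is small. We have $|I|\asymp1$ and $L^{-2}\le\phi'\le L^2$. For an interval $G\subseteq I$, let $\bar\psi_G$ be the mean of $\psi$ on $G$, and put $\delta_G^2=\int_G(|A|^2+|B|^2)$. Then $\delta_I\le C\delta$. For every real $a$,

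$$|\beta_2(\cdot+a)-\beta_1|\le|A|+L|\psi-a|,\qquad |\beta_2'(\cdot+a)-v|\le|B|+L|\psi-a|,\tag{8}$$

the second inequality holding when $s\ge2$. The proof has five steps.

**First step.** *For every Lipschitz function $W:G\to\mathbb R^p$,*

$$\|\psi-\bar\psi_G\|_{L^2(G)}\le C|G|^{1/2}\Big(\|1-W\cdot v\|_{L^1(G)}+\delta_G\|W'\|_{L^2(G)}\Big)+C\delta_G\sup_G|W|.\tag{9}$$

By (7),

$$(\psi-W\cdot A)'=(1-W\cdot v)\psi'-W'\cdot A-\phi'\,W\cdot B .$$

Integration and the Cauchy–Schwarz inequality bound the oscillation of $\psi-W\cdot A$ on $G$. Adding $\|W\cdot A\|_{L^2(G)}\le\delta_G\sup_G|W|$ gives (9).

Note also that $\psi$ is Lipschitz and vanishes at $0$. So if $\|\psi-\bar\psi_I\|_{L^2(I)}$ is small, then $|\bar\psi_I|\le1/20$. By (8), the bound $\|\psi-\bar\psi_I\|_{L^2(I)}\le C\omega(\delta)$ is therefore sufficient for the theorem.

**Second step.** *Let $k<s-1$ and $j=\lfloor k\rfloor$. If $j=0$, then $|v|\ge c$ on $I$. If $j\ge1$, then (5) holds with $j$ in place of $k$ and $C$ in place of $L$.*

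Fix $u\in I$ and an interval $G\subseteq I$ of length $\ell\le1$ containing $u$. Condition (5) and Taylor's formula give

$$(\ell/L)^k\le\sup_G|v|\le C\max_{i\le j}|v^{(i)}(u)|+C\ell^{\min(j+1,\,s-1)}.$$

The last exponent exceeds $k$. Taking for $\ell$ a small constant, we obtain $\max_{i\le j}|v^{(i)}|\ge c$ on $I$. This settles $j=0$.

For $j\ge1$, these derivatives are uniformly Hölder. Hence $I$ is covered by at most $C$ intervals, on each of which some component $g$ of $v$ satisfies $|g^{(i)}|\ge c$ for a fixed $i\le j$. On such an interval with $i\ge1$, the classical sublevel set estimate gives $|\{|g|\le\eta\}|\le C\eta^{1/i}$ (see Carbery, Christ and Wright, 1999). If $i=0$, this set is empty for small $\eta$. The claim follows.

**Third step.** *The theorem holds if $s\ge2$ and $k<1$, and also if $s<2$.*

In the first case $|v|\ge c$. Inequality (9) with $G=I$ and $W=v/|v|^2$ gives $\|\psi-\bar\psi_I\|_{L^2(I)}\le C\delta$.

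Now let $s<2$, and put $\nu=(3-s)/(2k)-s$. If $k<s-1$, then $|v|\ge c$, so (5) holds for every exponent with a different constant. In that case we decrease $k$ until $\nu>0$.

For a small $\epsilon>0$, set

$$\eta_j=2^{-j}L,\qquad \rho_j=\epsilon\,\eta_j^{-1-1/(2k)},\qquad j=0,\dots,J,$$

where $J$ is the last index with $L\rho_j^{s-1}\le\eta_j/4$. Then $J\le C\log(1/\epsilon)$, $\rho_j\le1$, and

$$\eta_J^{1/k}\asymp\epsilon^{s-1}\eta_J^{\nu}\asymp\epsilon^{2(s-1)/(2ks+s-1)}.$$

Let $\chi_j$ be the piecewise linear hat function with support $[\eta_j/2,2\eta_j]$ and value $1$ at $\eta_j$. The map $\Phi_j(x)=\chi_j(|x|)\,x/|x|^2$ is bounded by $2/\eta_j$ and has Lipschitz constant at most $C/\eta_j^2$. Let $v_j(u)$ be the mean of $v$ on $[u,u+\rho_j]$, so that

$$|v_j-v|\le L\rho_j^{s-1},\qquad |v_j'|\le L\rho_j^{s-2}.$$

Take $W=\sum_{j\le J}\Phi_j(v_j)$. Both $\Phi_j(v_j)$ and $\Phi_j(v)$ vanish outside $E_j=\{\eta_j/4\le|v|\le3\eta_j\}$. These sets have bounded overlap, and $|E_j\cap I|\le C\eta_j^{1/k}$. Since $\sum_j v\cdot\Phi_j(v)=\sum_j\chi_j(|v|)$ equals $1$ where $|v|\ge\eta_J$, we get

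$$|1-W\cdot v|\le\mathbf 1_{\{|v|\le\eta_J\}}+C\sum_j\frac{\rho_j^{s-1}}{\eta_j}\mathbf 1_{E_j},\qquad |W|+|W'|\le C\sum_j\frac{\rho_j^{s-2}}{\eta_j^2}\mathbf 1_{E_j}.$$

Using $\sup_I|W|\le C\|W\|_{H^1(I)}$ in (9), we obtain

$$\|\psi-\bar\psi_I\|_{L^2(I)}\le C\epsilon^{s-1}\sum_{j\le J}\eta_j^{\nu}+C\delta\,\epsilon^{s-2}\Big(\sum_{j\le J}\eta_j^{2\nu}\Big)^{1/2}.$$

If $\nu\ne0$, take $\epsilon=\delta$. The bound is $C\delta^{s-1}$ for $\nu>0$ and $C\delta^{\gamma_0}$ for $\nu<0$. If $\nu=0$, which is the critical case, take $\epsilon=\delta/\sqrt{\log(1/\delta)}$. In each case the bound is $C\omega(\delta)$.

**Fourth step.** *For $s\ge2$, we compare the local values of $\psi$ on adjacent short intervals, even if $v$ vanishes between them.*

We use the following consequence of Taylor's formula and the equivalence of norms on polynomials. If $\|g\|_b\le C$ with $b\ge1$, and $G\subseteq Q$ are intervals of lengths $\asymp\rho$, then

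$$\sup_Q\big(|g|+\rho|g'|\big)\le C\big(\rho^{-1/2}\|g\|_{L^2(G)}+\rho^b\big).\tag{10}$$

Divide $I$ into cells $I_j$ of equal small length $\rho$. Define the windows $Q_j=I_j\cup I_{j+1}$, and put $M_j=\max_{Q_j}|v|$ and $\delta_j=\delta_{Q_j}$. For a large constant $K\ge4L$, call $Q_j$

- *still* if $M_j<K\rho^{s-1}$,
- *slow* if $K\rho^{s-1}\le M_j<K\rho$,
- *fast* if $M_j\ge K\rho$.

Apply (10) to $v$, with $b=s-1$, $Q=Q_j$ and $G$ either cell of $Q_j$. If $K$ is large and $Q_j$ is not still, it follows that $|v'|\le CM_j/\rho$ on $Q_j$, and that the maximum of $|v|$ on each of the two cells is at least $cM_j$.

In each cell $I_i$ choose an interval $G_i$ of length $c_0\rho$ containing a maximum point of $|v|$ on $I_i$. If the constant $c_0$ is small, then $|v|\ge cM_j$ on $G_j\cup G_{j+1}$ whenever $Q_j$ is not still. Put

$$a_i=\bar\psi_{G_i},\qquad D_i=\beta_2(\cdot+a_i)-\beta_1 .$$

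On every window, $|\psi-a_i|\le C\rho$ for $i=j,j+1$. In particular $|a_{j+1}-a_j|\le C\rho$.

Suppose that $Q_j$ is not still, and let $i\in\{j,j+1\}$. Inequality (9) with $W=v/|v|^2$ gives

$$\|\psi-a_i\|_{L^2(G_i)}\le C\delta_j/M_j .$$

Since $\beta_2'\circ\phi=v+B$, inequality (10) with $G=\phi(Q_j)$ gives $|\beta_2'|\le C(M_j+\delta_j\rho^{-1/2})$ within distance $C\rho$ of $\phi(Q_j)$. Now $D_i=A+\beta_2(\cdot+a_i)-\beta_2\circ\phi$, so

$$\|D_i\|_{L^2(G_i)}\le\delta_j+CM_j\|\psi-a_i\|_{L^2(G_i)}+C\delta_j\rho\le C\delta_j .$$

The function $D_i$ satisfies $\|D_i\|_s\le2L$, whatever the roughness of the clocks. Hence (10) extends the last bound across the whole window:

$$|D_i|+\rho|D_i'|\le C\epsilon_j\ \text{ within distance $C\rho$ of $Q_j$},\qquad \epsilon_j:=\rho^s+\delta_j\rho^{-1/2}.\tag{11}$$

Put $e=a_{j+1}-a_j$. The identity

$$\beta_1(u+e)-\beta_1(u)=D_{j+1}(u)-D_j(u+e)$$

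shows that the Taylor polynomial $P$ of $\beta_1$ at the centre $u_0$ of $Q_j$ satisfies $\sup_{Q_j}|P(\cdot+e)-P|\le C\epsilon_j$.

If $e\neq0$, consider the map $R\mapsto e^{-1}\int_0^eR(\cdot+x)\,dx$ on polynomials of degree less than $s$. In the basis of powers of $(u-u_0)/\rho$ it is triangular, with unit diagonal and bounded entries. Its inverse is therefore bounded. Taking $R=P'$ gives $|e|\sup_{Q_j}|P'|\le C\epsilon_j$. Since $|v-P'|\le C\rho^{s-1}$ on $Q_j$ and $|e|\le C\rho$, we conclude that

$$|a_{j+1}-a_j|\le C\big(\rho^s+\delta_j\rho^{-1/2}\big)/M_j.\tag{12}$$

On a fast window the term $\rho^s$ can be dropped from (12). Indeed, $|v|\ge M_j/2$ on all of $Q_j$, and (9) with $W=v/|v|^2$ gives $\|\psi-\bar\psi_{Q_j}\|_{L^2(Q_j)}\le C\delta_j/M_j$.

**Fifth step.** *The theorem holds if $s\ge2$ and $k\ge1$.*

By the second step we may assume that $k$ is an integer when $k<s-1$. Put $\kappa=\min(k,s-1)$, and choose $\rho$ so that

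$$\delta\asymp\rho^{s+\kappa/(2k)}.\qquad\text{Then}\qquad \Delta:=\rho^{s-1+\kappa/k-\kappa}\asymp\omega(\delta),\qquad \Delta\ge\rho^{s-1}.$$

By (5), at most $C\eta^{1/k}/\rho$ windows have $M_j\le\eta$. In particular, $M_j\ge c\rho^k$ for all $j$, and $M_j\ge c\rho^\kappa$ on windows that are not still. Summing over dyadic values of $\eta$ gives

$$\sum_{\text{not still}}M_j^{-2}\le C\rho^{\kappa/k-2\kappa-1},\qquad \sum_{\text{slow}}M_j^{-1}\le C\rho^{\kappa/k-\kappa-1}.$$

For $k=1$ the second sum involves only boundedly many dyadic levels, since $c\rho\le M_j<K\rho$.

The number $N_0$ of still windows satisfies $\rho N_0\le C\Delta$. Indeed, $N_0=0$ for small $\rho$ if $k<s-1$, and otherwise $\rho N_0\le C\rho^{(s-1)/k}=C\Delta$. Since $\sum_j\delta_j^2\le C\delta^2$, the fourth step and the Cauchy–Schwarz inequality give

$$\sum_j|a_{j+1}-a_j|\le C\delta\rho^{-1/2}\Big(\sum_{\text{not still}}M_j^{-2}\Big)^{1/2}+C\rho^s\sum_{\text{slow}}M_j^{-1}+C\rho N_0\le C\Delta .$$

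Let $a$ be the value $a_j$ of a cell containing $0$. Then $|a|\le C\rho\le1/20$, and $|a-a_j|\le C\Delta$ for all $j$. Hence

$$\|\beta_2(\cdot+a)-\beta_1\|_{H^1(I)}^2\le C\Delta^2+C\sum_j\|D_j\|_{H^1(Q_j)}^2 .$$

By (11), the windows that are not still contribute at most $C(\rho^{2s-2}+\delta^2/\rho^2)\le C\Delta^2$. By (8), the still windows contribute at most $C\delta^2+C\rho^3N_0$, and $\rho^3N_0\le(\rho N_0)^2\le C\Delta^2$. This completes the proof. ∎

### A.2. Proof of Theorem 2 b)

All components of the coefficients except the first are set to zero, and $h_1(t)=t$. Functions given by formulas on $[-2,2]$ are cut off smoothly outside this interval. The Hölder norms and the constants in (5) obtained below depend only on $s$ and $k$; this defines $L_0(s,k)$.

Let $U=\{0.7\le|u|\le0.8\}$. Whenever $h_2(\tau)\supseteq\tau$, the triangle inequality gives

$$d_0(\tilde\beta,\theta_1)+d_0(\tilde\beta,\theta_2)\ge\inf_{|e|\le1/10}\|\beta_2(\cdot+e)-\beta_1\|_{L^2(U)}.\tag{13}$$

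If $s\ge2$ and $k<1$, take $h_2=h_1$, $\beta_1(u)=u$ and $\beta_2(u)=u+\delta u^2$. The difference in (13) is a quadratic polynomial with leading coefficient $\delta$, so its norm is at least $c\delta$. The remaining cases are treated in two steps.

**First step.** *We construct two parameters with equal derivative data and different durations.*

Let $v$ be continuous, with $|v|\ge c$ on $\{1/2\le|u|\le1\}$. Let $A$ be smooth and supported in a compact subset of $(0,1/5]$ on which $v>0$ and $|A'|\le v/2$. Define

$$\beta_1(u)=\int_0^uv,\qquad \phi(u)=u+\int_0^u\frac{A'}v,\qquad h_2=\phi|_\tau,\qquad \beta_2=(\beta_1+A)\circ\phi^{-1}.$$

Then $1/2\le\phi'\le3/2$ and $\beta_2'\circ\phi=v$. Thus $\mathbf m_{\theta_2}-\mathbf m_{\theta_1}=(A,0)$. Condition (5) passes from $\theta_1$ to $\theta_2$, up to a factor $3/2$.

Put $\Delta=\int A'/v$. It is at most $1/10$, and it will be positive below. We have $\beta_2=\beta_1$ on $u\le0$, and $\beta_2=\beta_1(\cdot-\Delta)$ on $u\ge0.3$. So the norm in (13) is at least $c(|e|+|e-\Delta|)\ge c\Delta$. It remains to achieve $\|A\|_{L^2}\le C\delta$ and $\Delta\ge c\,\omega(\delta)$, with $v$ and $v\circ\phi^{-1}$ bounded in $\|\cdot\|_{s-1}$.

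Fix a nonzero smooth function $\zeta\ge0$ supported in $(0,1)$, with $|\zeta'|\le1/4$. Divide a block $[\mu,2\mu]$, with $\mu\le1/10$, into $N$ cells of length $\rho=\mu/N$, and put

$$Z(u)=\sum_{i=0}^{N-1}\zeta\Big(\frac{u-\mu}\rho-i\Big).$$

Let $v_0$ be a positive power of $u$ on $u>0$, or the constant $1$, and let $\eta=v_0(\mu)$. For $\lambda,\xi\in[0,1]$ take

$$v=\frac{v_0}{1+\lambda\rho Z'},\qquad A=\xi\eta\rho Z .$$

Then $v\asymp v_0$ and $|A'|\le v/2$ on the block. Integration by parts gives

$$\Delta=\xi\eta\rho\Big(\int\frac{Zv_0'}{v_0^2}+\lambda\rho\int\frac{Z'^2}{v_0}\Big).$$

Both terms are nonnegative, and therefore

$$\|A\|_{L^2}\asymp\xi\eta\rho\sqrt\mu,\qquad \Delta\ge c\,\xi\lambda\mu,\qquad\text{and also }\ \Delta\ge c\,\xi\rho\ \text{ if $v_0$ is a power.}\tag{14}$$

**Second step.** *We choose the parameters in each remaining case.* In all of them, (5) follows from $|v|\asymp|v_0|$.

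*Case $1\le k<s-1$.* Put $j=\lfloor k\rfloor$, and take $v_0=u^j$, $N=1$, $\lambda=0$ and $\xi=\rho^{s-1-j}$. By (14), $\|A\|_{L^2}\asymp\rho^{s+1/2}$ and $\Delta\ge c\rho^{s-j}$. We choose $\rho^{s+1/2}=\delta$.

Here $\phi(u)=u+\rho^{s-j}g(u/\rho)$ for a fixed smooth function $g$ that is constant on each side of $[1,2]$. On $[\rho,3\rho]$, the $i$-th derivative of $v\circ\phi^{-1}-v_0$ is consequently $O(\xi\rho^{j-i})=O(\rho^{s-1-i})$ for each fixed $i\ge0$. Outside this interval, $v\circ\phi^{-1}$ is a translate of $v_0$. The Hölder norms are thus bounded. The form of $\phi$ also proves the last claim of Remark 4.

*Case $k\ge s-1$ and $\gamma_0<s-1$.* Take $v_0=|u|^k$, $\lambda=\xi=1$ and $N=\lfloor\mu^{1-k/(s-1)}\rfloor$, so that $\eta\asymp\rho^{s-1}$. By (14),

$$\|A\|_{L^2}\asymp\mu^{k+1/2+k/(s-1)}=\mu^{1/\gamma_0},\qquad \Delta\ge c\mu .$$

We choose $\mu=\delta^{\gamma_0}$. On the block, the $i$-th derivatives of $v$ and $\phi'$ are $O(\eta\rho^{-i})$ and $O(\rho^{-i})$ respectively. Hence those of $v$ and $v\circ\phi^{-1}$ are $O(\rho^{s-1-i})$, on the block and on its image. Outside, both functions are translates of $|u|^k$, which is Hölder of order $s-1$ because $k\ge s-1$. The pieces join smoothly, since $Z$ vanishes near the ends of the block.

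*Case $s<2$ and $\gamma=s-1$, not critical.* Take $v_0=1$, $\mu=1/10$, $\xi=1$, $\rho\asymp\delta$ and $\lambda=\rho^{s-1}$. By (14), $\|A\|_{L^2}\asymp\delta$ and $\Delta\ge c\delta^{s-1}$.

On each cell, $v-v_0$ is $O(\rho^{s-1})$, has derivative $O(\rho^{s-2})$, and vanishes at the ends. So $\|v\|_{s-1}\le C$. As $s-1<1$, composition with the Lipschitz map $\phi^{-1}$ preserves this bound.

*Critical case.* Take $v_0=|u|^k$ and $\epsilon=\delta/\sqrt{\log(1/\delta)}$. Use simultaneously all blocks with $\mu$ a power of $2$ in $[\epsilon^{\gamma_0},1/16]$; their number is $\asymp\log(1/\delta)$. On each block take

$$\xi=1,\qquad N=\lceil\mu^{k+3/2}/\epsilon\rceil,\qquad \lambda=\rho^{s-1}\mu^{-k}.$$

The restriction on $\mu$ ensures that $\rho\asymp\epsilon\mu^{-k-1/2}$ and $\lambda\le1$. The Hölder bounds follow cell by cell, as in the preceding case. Each block contributes $\asymp\epsilon^2$ to $\|A\|_{L^2}^2$. Its contribution to $\Delta$ is at least

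$$c\lambda\mu\asymp\epsilon^{s-1}\mu^{(3-s)/2-ks}=\epsilon^{s-1}.$$

Hence $\|A\|_{L^2}\asymp\delta$ and $\Delta\ge c\,\epsilon^{s-1}\log(1/\delta)=c\,\omega(\delta)$. ∎

### A.3. Proof of Theorem 3

Put $\delta=n^{-1/2}$ and $\hat\delta=\|\mathbf m_{\hat\theta}-\mathbf m_\theta\|$. The function $\omega(x)/x$ is nonincreasing, and the losses are bounded on $\Theta_s$. Theorem 2 a) therefore bounds the loss of $\hat\beta$ by $C\omega(\delta)(1+\hat\delta/\delta)$. Squaring and using (4) proves the upper bounds.

For the lower bound, take $\theta_1,\theta_2$ from Theorem 2 b). Their means differ only in the first of the $p$ components. Let $\mathbf a\in\mathbf L^2$ be that difference, normalized to unit length. Set $\varepsilon^{(f)}_{ij}=\varepsilon^{(d)}_{ij}=0$ and $(\alpha_i^{(f)},\alpha_i^{(d)})=g_i\mathbf a$, with $g_i$ independent standard normal variables. The Kullback–Leibler divergence between the two laws of the data is

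$$\tfrac12(F^TF)_{11}\,\|\mathbf m_{\theta_1}-\mathbf m_{\theta_2}\|^2\le Cn\delta^2=C .$$

Every test between two laws with divergence at most $C$ has maximal error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the parameter at which $\tilde\beta$ has smaller loss. By Theorem 2 b), we obtain

$$\max_{l=1,2}E_{\theta_l}\,d_0(\tilde\beta,\theta_l)^2\ge c\,\omega(\delta)^2 .$$

Since $d_1\ge d_0$, the same bound holds for $d_1$.

Finally, we prove the first claim of Remark 4. Let $\mathbf a_l$ be the above direction for $\delta=2^{-l}$, with $l$ large. Use the fixed Gaussian error $\frac12\sum_l l^{-1}g_{il}\mathbf a_l$, which satisfies assumption 1. Adding independent noise does not increase the divergence, so the $l$-th pair has divergence at most $Cnl^24^{-l}$. Choosing $2^{-l}\asymp n^{-1/2}/\log n$ gives the claim. ∎
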